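# Sharp variance inflation bounds and no-harm adjustment for analysis of covariance in stepped wedge cluster randomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-arm randomized experiment, fully interacted analysis of covariance (ANCOVA) never increases the asymptotic variance. In a stepped wedge cluster randomized experiment, it can improve the estimate in every period and still worsen the average over periods. We determine by how much. With equally weighted cells, cell-level covariates and a balanced rollout over $J$ periods, the largest possible variance inflation is exactly $\csc^2\{\pi/(J+1)\}$. We also give the exact constants for arbitrary rollouts, unequal cell weights and individual-level covariates. We then construct an estimator that reuses the ANCOVA slopes, corrects for covariate imbalance between adjacent treatment sequences, and never increases the asymptotic variance. Its convex combinations with ANCOVA attain the exact minimax trade-off between gain and harm among all working-independence adjustments, linear or not. We illustrate the results with the design of the Washington State Expedited Partner Therapy study.

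## 1 Introduction

In a stepped wedge cluster randomized experiment (SW-CRE), every cluster starts under control and adopts the treatment at a randomly assigned time. Chen and Li (2025a) defined a class of weighted average treatment effects for this design and proposed four ANCOVA estimators, each consistent whether or not its working model is correct. On the basis of simulations, they recommended the two with treatment-by-covariate interactions, ANCOVA III and IV. The latter applies the fully interacted regression of Lin (2013) in each period and averages the results.

Lin's regression is attractive because it cannot lose precision in large samples, unlike the additive regression studied by Freedman (2008). However, the period-specific estimates in an SW-CRE come from the same clusters. Adjustment lowers their variances and also changes their covariances. This raises two questions. If adjustment helps in every period, how much can it hurt the overall estimate? Can that loss be prevented without fitting larger outcome regressions, for which these experiments rarely have enough clusters?

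In this article, we answer both questions exactly. The answers depend on one feature of the rollout, the first canonical correlation $\rho$ between the treatment indicators of the odd and the even periods. When Lin's guarantee holds in each period, ANCOVA IV can multiply the variance by $H=1/(1-\rho^2)$ and no more, whereas ANCOVA I–III admit no finite bound (Theorem 1). Theorem 2 gives the exact constants for unequal weights and individual-level covariates. Theorem 3 shows that the ANCOVA IV slopes can be recombined into an estimator that never hurts. This estimator keeps at least the fraction $1/H$ of the gain from ANCOVA IV whenever the residuals of ANCOVA IV are uncorrelated with the covariates of all periods. Theorem 4 shows that no harmless working-independence adjustment can guarantee more, and finds the least possible harm for every larger fraction.

Our work belongs to the design-based literature on covariate adjustment. Su and Ding (2021) showed that regression on individual-level data can lose precision under cluster randomization. For staggered rollouts, Chen and Li (2025b) gave a counterexample of the same kind, together with guarantees for period-specific contrasts when the regression is effectively at the cell level. Lyu and Wang (2026) studied period-specific machine learning adjustment and proved its optimality under outcome model assumptions. Failures of the usual slopes have also been reported in network and two-sided experiments (Gao and Ding, 2023; Tian et al., 2026). The standard remedy chooses the coefficients to minimize the design-based variance (Li and Ding, 2017; Middleton, 2018; Chang, 2023; Roth and Sant'Anna, 2023). In an SW-CRE, applying it to the usual adjustment terms requires relating each period's outcomes to the other periods' covariates. To our knowledge, earlier work gives neither the size of the worst-case loss nor the best guarantee available without those relations.

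Our bounds use two classical ideas. One is the inequality of Wielandt and Kantorovich (Horn and Johnson, 2013, Section 7.4), familiar from comparisons of ordinary and generalized least squares (Bloomfield and Watson, 1975). The other is that a tridiagonal positive definite matrix is best conditioned when scaled to unit diagonal, because its extreme eigenvectors then differ only in signs (Forsythe and Straus, 1955). We prove the forms that we need.

Section 2 introduces the notation. Section 3 derives the sharp bounds, and Section 4 develops the new estimator and its optimality. Sections 5 and 6 give numerical illustrations, and Section 7 concludes. Proofs are in the Appendix.

## 2 Notation and Estimands

### 2.1 Assumptions for stepped wedge designs

Consider $I$ clusters and rollout periods $j=1,\ldots,J$. Cluster $i$ adopts the treatment at time $A_i\in\{1,\ldots,J+1\}$, and $Z_{ij}=\mathbb I\{A_i\le j\}$. Cell $(i,j)$ contains $N_{ij}$ individuals, with covariate vectors $X_{ijk}$ and weights $w_{ijk}>0$. None of these is affected by the assignment.

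**Assumption 1 (Stepped wedge randomization).** The observed outcome is $Y_{ijk}=Y_{ijk}(Z_{ij})$, where $Y_{ijk}(0)$ and $Y_{ijk}(1)$ are fixed. The adoption times are drawn uniformly from the assignments that give time $a$ to exactly $Ip_a$ clusters, where $p_1,\ldots,p_{J+1}>0$.

The rollout is *balanced* if every $p_a=1/(J+1)$. Put $e_j=p_1+\cdots+p_j$ and $q_j=e_j(1-e_j)$. The vector $Z_i=(Z_{i1},\ldots,Z_{iJ})'$ has mean $e=(e_1,\ldots,e_J)'$ and covariance matrix $C$, where
$$C_{jl}=e_{\min(j,l)}-e_je_l>0 .$$
Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of its correlation matrix $R$.

### 2.2 Causal estimands

Let $w_{ij}=\sum_kw_{ijk}$, $w_{\cdot j}=\sum_iw_{ij}$ and $W_{ij}=Iw_{ij}/w_{\cdot j}$. A bar denotes a weighted mean, so $\bar Y_{ij}(z)$ is a cell mean and $\bar Y_{\cdot j}(z)$ is a period mean. Following Chen and Li (2025a), the estimand is
$$\tau=\sum_{j=1}^J\varpi_j\tau_j,\qquad \tau_j=\bar Y_{\cdot j}(1)-\bar Y_{\cdot j}(0),\qquad \varpi_j=\frac{w_{\cdot j}}{\sum_lw_{\cdot l}} .$$
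The weights $w_{ijk}=1$, $I/\sum_iN_{ij}$ and $1/N_{ij}$ give the individual-average, period-average and cell-average effects. Throughout, covariates are centered at their weighted period means.

**Assumption 2 (Stable populations).** As $I\to\infty$, $J$ and the $p_a$ are fixed. Cell sizes, weights, reciprocal weights, covariates and potential outcomes are uniformly bounded. The empirical distribution of the $I$ cluster records containing these quantities converges weakly to a law $P$. Under $P$, the weighted covariance matrix of the covariates is nonsingular in each period.

We call $P$ the population. Dropping the index $i$ refers to a cluster drawn from $P$, and $E$ denotes the corresponding expectation. We use the same symbol for a finite population constant, such as $\varpi_j$, and for its limit. The randomness of every estimator comes from the assignment alone.

## 3 Variance inflation with analysis of covariance

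### 3.1 Model formulation

Each ANCOVA model is fitted by weighted least squares, with an intercept and a slope $\gamma_j(z)$ for each period $j$ and condition $z$. The slope is common to all $(j,z)$ in ANCOVA I. It depends only on $j$ in ANCOVA II, only on $z$ in ANCOVA III, and on both in ANCOVA IV. Let $\bar y_j(z)$ and $\bar x_j(z)$ be the weighted outcome and covariate means over the cells with $Z_{ij}=z$. The estimator is
$$\hat\tau=\sum_j\varpi_j\left[\{\bar y_j(1)-\bar x_j(1)'\hat\gamma_j(1)\}-\{\bar y_j(0)-\bar x_j(0)'\hat\gamma_j(0)\}\right].\tag{1}$$
Setting the slopes to zero gives the unadjusted estimator $\hat\tau_{\rm UN}$.

Write $\gamma_j(z)$ for the probability limit of $\hat\gamma_j(z)$, and let $\epsilon_{ij}(z)=W_{ij}\{\bar Y_{ij}(z)-\bar Y_{\cdot j}(z)\}$. Define the $J$-vectors $m_i$ and $h_i$ by
$$m_{ij}=\varpi_j\left\{\frac{\epsilon_{ij}(1)}{e_j}+\frac{\epsilon_{ij}(0)}{1-e_j}\right\},\qquad h_{ij}=\varpi_jW_{ij}\bar X_{ij}'\left\{\frac{\gamma_j(1)}{e_j}+\frac{\gamma_j(0)}{1-e_j}\right\}.$$
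For random $J$-vectors, put $V(f,g)=E(f'Cg)$ and $V(f)=V(f,f)$. The following is a compact form of the Central Limit Theorem of Chen and Li (2025a).

**Proposition 1.** *Under Assumptions 1 and 2, each estimator (1) satisfies*
$$\hat\tau-\tau=\frac1I\sum_i(Z_i-e)'(m_i-h_i)+o_p(I^{-1/2}),\qquad \sqrt I(\hat\tau-\tau)\xrightarrow{d}\mathcal N\{0,V(m-h)\}.\tag{2}$$

We denote these variances by $V_{\rm UN}=V(m)$ and $V_{\rm I},\ldots,V_{\rm IV}$. Variance ratios are always taken over populations with $V_{\rm UN}>0$.

### 3.2 Theoretical properties

We begin with the setting most favorable to adjustment.

**Assumption 3 (Cell-level adjustment).** $W_{ij}=1$ and $X_{ijk}=X_{ij}$ for all $i,j,k$.

This covers the cell-average effect with cell-level covariates. It also covers regression on scaled cell totals, by treating each total as one observation in both the adjusted and the unadjusted analysis. Under Assumption 3, $h_j$ for ANCOVA IV is the linear projection of $m_j$ on $X_j$. Adjustment therefore cannot increase the variance in any single period.

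Let $B$ be the symmetric tridiagonal $J\times J$ matrix with zero diagonal and
$$B_{j,j+1}=\left\{\frac{p_j\,p_{j+2}}{(p_j+p_{j+1})(p_{j+1}+p_{j+2})}\right\}^{1/2}.$$
Let $\rho\in[0,1)$ be its largest eigenvalue, and put $H=1/(1-\rho^2)$.

**Theorem 1.** *Under Assumptions 1–3:*

*(a) Every population satisfies $V_{\rm IV}\le H\,V_{\rm UN}$. For a balanced rollout,*
$$H=\csc^2\frac{\pi}{J+1}.$$

*(b) There is a population with one two-valued covariate per period and no treatment effect for which $V_{\rm I}=V_{\rm II}=V_{\rm III}=V_{\rm IV}=H\,V_{\rm UN}>0$.*

*(c) If $J\ge2$, the ratios of $V_{\rm I}$, $V_{\rm II}$ and $V_{\rm III}$ to $V_{\rm UN}$ are unbounded, even with one time-invariant covariate.*

For $J=1$ we have $H=1$, which is Lin's guarantee. For balanced rollouts with two, three and five periods, $H$ equals $4/3$, $2$ and $4$, and it grows like $J^2/\pi^2$. The bound does not depend on the number of covariates or on the period weights. Part (c) is the analogue of Freedman's example and relies on heterogeneous effects. Part (b) arises from a different mechanism, since it occurs under the sharp null hypothesis.

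We next relax Assumption 3. For individual-level covariates, we use the usual sampling description of a cross-sectional design. It leaves the relation between outcomes and covariates unrestricted.

**Assumption 4 (Cross-sectional sampling).** Under $P$, there is a cluster-level random element $\Theta$ that determines the cell sizes. Given $\Theta$, the records $\{X_{jk},Y_{jk}(0),Y_{jk}(1)\}$ are independent, and are identically distributed within each cell.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $K(\kappa)=(\kappa+1)^2/(4\kappa)$.*

*(a) Consider all populations with cell-level covariates in which the cell weights within each period differ by a factor of at most $\omega\ge1$. Then*
$$\max\frac{V_{\rm IV}}{V_{\rm UN}}=K\left(\omega\,\frac{1+\rho}{1-\rho}\right).$$

*(b) Let $N\ge1/\lambda_-$ be an integer. Consider all populations with individual-level covariates that satisfy Assumption 4 and $1/\lambda_-\le N_{ij}\le N$. For each of the three estimands in Section 2.2,*
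$$\max\frac{V_{\rm IV}}{V_{\rm UN}}=K(N\lambda_+).$$
*For a balanced rollout, $1/\lambda_-=J$ and $\lambda_+=(J+1)/2$.*

*In both parts, the maximum is attained with one covariate and no treatment effect, in a population where ANCOVA I–IV have the same variance.*

With individual-level covariates and a balanced rollout, the worst-case inflation is thus about $N(J+1)/8$. Taking $J=1$ gives the exact size, $K(\omega)$ or $K(N)$, of the loss that Su and Ding (2021) identified for parallel-arm designs.

The extremal population in Theorem 1(b) has outcomes that are negatively correlated in adjacent periods. Excluding this reduces the order of the loss but does not remove it.

**Proposition 2.** *Under Assumptions 1–3, the supremum of $V_{\rm IV}/V_{\rm UN}$ over populations with $E(m_jm_l)\ge0$ for all $j,l$ lies between $(1+\lambda_+)/4$ and $(1+\sqrt{\lambda_+})^2/4$. For balanced rollouts, it is asymptotic to $J/8$.*

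**Remark 1.** With constant treatment effects, the condition in Proposition 2 says that cell means are nonnegatively correlated over time. The lower bound uses a covariate with a transient part that predicts the outcome and a persistent part that does not. Adjustment then removes noise that would have averaged out over periods, and introduces noise that does not average out.

## 4 Point and variance estimation with adjacent sequences

### 4.1 The adjacent-sequence estimator

Let Assumption 3 hold, and standardize $X_{ij}$ to have identity covariance matrix in each period. This leaves ANCOVA IV unchanged. Put $\Gamma_{jl}=I^{-1}\sum_iX_{ij}X_{il}'$, and define the positive definite block matrices
$$F=\big(C_{jl}\Gamma_{jl}\big)_{j,l},\qquad G=\big((C^{-1})_{jl}\Gamma_{jl}\big)_{j,l}.$$
Both are computed without outcomes. Using the ANCOVA IV slopes, let
$$\hat b_j=\varpi_j\left\{\frac{\hat\gamma_j(1)}{e_j}+\frac{\hat\gamma_j(0)}{1-e_j}\right\},\qquad \hat\delta_j=\frac{1}{Ip_j}\sum_{i:A_i=j}X_{ij}-\frac{1}{Ip_{j+1}}\sum_{i:A_i=j+1}X_{ij}.$$
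Stack these vectors into $\hat b$ and $\hat\delta$. We define the *adjacent-sequence estimator*, and its combinations with ANCOVA IV, by
$$\hat\tau_{\rm AS}=\hat\tau_{\rm UN}-\hat b'G^{-1}\hat\delta,\qquad \hat\tau^{(t)}=(1-t)\hat\tau_{\rm AS}+t\hat\tau_{\rm IV},\quad 0\le t\le1.\tag{3}$$

The imbalance $\hat\delta_j$ compares the clusters that have just adopted the treatment with those that adopt it next. These two sequences share the same condition in every period except $j$. As a result, $\hat\delta_j$ is uncorrelated with the unadjusted estimates of all other periods. Its covariance with $\hat\tau_{\rm UN}$ can therefore be estimated from the period-$j$ regression alone.

### 4.2 Theoretical properties

Let $b_j=E(X_jm_j)$, which is the limit of $\hat b_j$. We say that a population has *no cross-period association* if
$$E\{X_l(m_j-X_j'b_j)\}=0\quad\text{for all }j,l.\tag{4}$$
This is a linear version of the condition of Pepe and Anderson (1994). Under (4), ANCOVA IV is the best adjustment that is linear in the covariates of all periods. Let $H_\Gamma$ be the largest eigenvalue of $FG$.

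**Theorem 3.** *Under Assumptions 1–3, $\sqrt I(\hat\tau^{(t)}-\tau)$ is asymptotically normal with mean zero. Its variance $V_t$ has the following properties.*

*(a) For every population, $V_0=V_{\rm UN}-b'G^{-1}b$. Thus $\hat\tau_{\rm AS}$ never hurts, and it strictly helps whenever ANCOVA IV strictly helps in some period.*

*(b) For any fixed covariate distribution, the maximum over outcomes is*
$$\max V_t/V_{\rm UN}=1+t^2(H_\Gamma-1).$$
*Moreover, $1\le H_\Gamma\le H$, and $H_\Gamma=1$ if and only if the components of $X_j$ span the same space for every $j$.*

*(c) Under (4), $V_{\rm UN}-V_{\rm IV}=b'Fb$ and*
$$V_{\rm UN}-V_t\ge\{1-(1-t)^2(1-1/H_\Gamma)\}(V_{\rm UN}-V_{\rm IV}).$$

Taking $t=1$ in part (b) shows that $H_\Gamma$ is the exact worst-case inflation of ANCOVA IV for the covariates at hand. Lin's guarantee therefore carries over to an SW-CRE precisely when the covariate space does not change over time.

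**Remark 2.** Part (a) extends beyond Assumption 3. Let $X_{ij}$ be a cell-level summary of the covariates, centered and standardized without weights. Let $\hat\gamma_j(z)$ be the ordinary least squares slope of $W_{ij}\{\bar Y_{ij}-\bar y_j(z)\}$ on $X_{ij}$ among cells with $Z_{ij}=z$. Then $\hat b_j\to E(X_jm_j)$, which is all that the proof needs. This gives a no-harm estimator for each of the three estimands.

We now ask whether any method using the same information can do better. A *working-independence adjustment* is a rule that assigns to each population a centered, square-integrable, $\mathbb R^J$-valued function $h(X_1,\ldots,X_J)$. The function may depend on the population only through the joint law of the covariates and the $J$ marginal laws of the single-period records. Its variance is $V(m-h)$, as in (2).

This class contains ANCOVA I–IV and the estimators (3). It also contains the limits of penalized or nonlinear fits, whether pooled over periods or not, provided that they never pair an outcome with data from another period. We say that a rule *retains the fraction $g$* if
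$$V_{\rm UN}-V(m-h)\ge g\,(V_{\rm UN}-V_{\rm IV})$$
in every population satisfying (4).

**Theorem 4.** *Let Assumptions 1–3 hold, with $J\ge2$ and $0\le g\le1$. Over all working-independence adjustments that retain the fraction $g$,*
$$\min_{\rm rules}\ \sup_P\ \frac{V(m-h)}{V_{\rm UN}}=1+\frac{\big(\rho-\sqrt{1-g}\big)_+^2}{1-\rho^2}.\tag{5}$$
*The minimum is attained by $\hat\tau^{(t)}$ with $t=(1-\sqrt{1-g}/\rho)_+$.*

The constant $H$ governs both ends of this trade-off. A rule that retains the whole gain must accept a worst-case inflation of at least $H$, so ANCOVA IV is minimax among such rules. A rule that never hurts can retain at most the fraction $1/H$, which is $\sin^2\{\pi/(J+1)\}$ for a balanced rollout. The adjacent-sequence estimator attains this fraction.

### 4.3 Variance estimation

Let $\hat h_i$ be the plug-in version of $h_i$; for the estimators (3), $h_i$ is given in Appendix C. Define
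$$\hat\psi_i=\sum_j(Z_{ij}-e_j)\left[\frac{\varpi_jW_{ij}\{\bar Y_{ij}-\bar y_j(Z_{ij})\}}{q_j}-\hat h_{ij}\right],\qquad \hat V=\frac1I\sum_i\hat\psi_i^2 .$$

**Proposition 3.** *Under Assumptions 1 and 2, for each estimator above, $\hat V\xrightarrow{p}V(m-h)+E(\Delta^2)$, where $\Delta=\sum_j\varpi_j\{\epsilon_j(1)-\epsilon_j(0)\}$.*

Hence $\hat V/I$ is a conservative variance estimator. The excess $E(\Delta^2)$ does not depend on the adjustment, so Wald intervals based on $\hat\tau_{\rm AS}$ are asymptotically no longer than unadjusted intervals.

## 5 Numerical Illustrations

We first give an example that can be checked by hand. Take a balanced rollout with $J=2$, the cell-average estimand, and no treatment effect. There are four equally frequent cluster types $(\xi,\zeta)\in\{-1,1\}^2$, with
$$X_1=\xi,\qquad X_2=\zeta,\qquad Y_1=\xi-2\zeta,\qquad Y_2=\zeta-2\xi .$$
Adjustment lowers the variance in each period by 20%. Here $m=9Y/4$, $C_{11}=C_{22}=2/9$ and $C_{12}=1/9$, so
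$$V_{\rm UN}=27/4,\qquad V_{\rm IV}=9,\qquad V_0=81/16 .$$
ANCOVA IV raises the overall variance by one third. The adjacent-sequence estimator uses the same slopes and lowers it by one quarter.

Table 1 evaluates the bounds for longer rollouts. For covariates that are uncorrelated across periods, $F$ and $G$ are diagonal and $H_\Gamma=\max_jq_j(p_j^{-1}+p_{j+1}^{-1})$.

**Table 1.** Exact asymptotic constants for balanced rollouts, rounded.

| $J$ | 2 | 3 | 5 | 7 | 11 |
|---|---|---|---|---|---|
| Worst inflation of ANCOVA IV, cell-level covariates | 1.33 | 2 | 4 | 6.83 | 14.93 |
| The same, covariates uncorrelated across periods | 1.33 | 2 | 3 | 4 | 6 |
| Worst inflation, individual-level covariates, $N=50$ | 19.3 | 25.5 | 38.0 | 50.5 | 75.5 |
| Fraction of the gain that can be retained without harm | 0.75 | 0.50 | 0.25 | 0.15 | 0.07 |
| Least worst-case inflation when retaining $g=3/4$ | 1 | 1.09 | 1.54 | 2.23 | 4.24 |

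## 6 Application to the Washington State Expedited Partner Therapy design

As described by Chen and Li (2025a), this study assigned 22 health jurisdictions to four sequences of sizes 6, 6, 6 and 4. Thus $J=3$, $B_{12}^2=1/4$ and $B_{23}^2=1/5$, which gives
$$\rho^2=9/20,\qquad H=20/11 .$$

Consider the cell-average effect. Adjusting by ANCOVA IV for baseline Chlamydia prevalence alone cannot hurt asymptotically, because that covariate is constant over time. Adding a time-varying cell summary, such as mean age, can raise the variance by at most 82%. The adjacent-sequence estimator removes this risk and retains at least 55% of the gain under (4). The midpoint $\hat\tau^{(1/2)}$ retains more than 88% and limits the increase to less than 21%.

The cell sizes range from 41 to 1553. For the individual-average effect with cell-level covariates, Theorem 2(a) with $\omega=1553/41$ gives the much larger bound of about 49. These figures are asymptotic worst cases computed from the design. They are not a reanalysis of the outcomes.

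## 7 Discussion

We have found the exact worst-case loss from period-specific covariate adjustment in SW-CREs, and the best protection available under working independence. Three practical points follow. (1) With equally weighted cells and time-invariant cluster-level covariates, ANCOVA IV is asymptotically safe. (2) With time-varying cell-level covariates, $H_\Gamma$ measures the risk without using any outcomes, and $t$ can be chosen to meet a stated tolerance. (3) Unequal weights and individual-level covariates enlarge the worst case considerably, and the estimator in Remark 2 removes it.

Our study has several limitations. First, the results hold for fixed $J$ as $I\to\infty$, so they omit the small-sample cost of estimating slopes. That cost is the reason Chen and Li (2025a) prefer ANCOVA III with few clusters. Second, the trade-off in Theorem 4 can be avoided by leaving working independence. Regressing each period's outcome on the covariates of all periods is harmless by Theorem 3(b), but needs up to $J$ times as many slopes. Finally, Theorem 4 is proved only under Assumption 3, and Proposition 2 identifies its constant only as $J\to\infty$.

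## Appendix A. Proof of Proposition 1

Each treatment group in each period is a simple random sample of clusters. Means of bounded cluster-level variables over such a group therefore differ from their finite population values by $O_p(I^{-1/2})$.

Let $S_j$ be the limiting weighted covariance matrix of the period-$j$ covariates, and let $s_j(z)$ be their weighted covariance with $Y_{jk}(z)$. Put $e_j(1)=e_j$ and $e_j(0)=1-e_j$. By the normal equations, a slope shared by a set $T$ of pairs $(j,z)$ converges to
$$\Big\{\sum_{T}\varpi_je_j(z)S_j\Big\}^{-1}\sum_T\varpi_je_j(z)s_j(z).\tag{6}$$
Since $\bar x_j(z)=O_p(I^{-1/2})$, replacing the slopes in (1) by their limits changes $\hat\tau$ by $o_p(I^{-1/2})$.

Let $u_{ij}(z)=\epsilon_{ij}(z)-W_{ij}\bar X_{ij}'\gamma_j(z)$, which sums to zero over $i$. After the replacement, the error in period $j$ is
$$\frac{\sum_i(Z_{ij}-e_j)u_{ij}(1)}{\sum_iZ_{ij}W_{ij}}+\frac{\sum_i(Z_{ij}-e_j)u_{ij}(0)}{\sum_i(1-Z_{ij})W_{ij}} .$$
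The numerators are $O_p(I^{1/2})$. The denominators divided by $I$ tend to $e_j$ and $1-e_j$. This proves the expansion in (2).

Put $f_i=m_i-h_i$. We have $\sum_if_i=0$, and $\operatorname{cov}(Z_i,Z_{i'})=-C/(I-1)$ for $i\ne i'$. Hence
$$\operatorname{var}\Big\{I^{-1/2}\sum_i(Z_i-e)'f_i\Big\}=\frac1{I-1}\sum_if_i'Cf_i\to V(f).$$
By Hoeffding's (1951) theorem, a sum $\sum_ia_{i\sigma(i)}$ over a uniform permutation $\sigma$ is asymptotically normal after standardization if its entries are uniformly bounded and its variance diverges. This gives the limit when $V(f)>0$. When $V(f)=0$, Chebyshev's inequality gives it. ∎

## Appendix B. Proofs of Theorems 1 and 2 and Proposition 2

### B.1 The design matrix

Extend any $f\in\mathbb R^J$ by $f_0=f_{J+1}=0$. Then
$$(C^{-1}f)_j=\frac{f_j-f_{j-1}}{p_j}-\frac{f_{j+1}-f_j}{p_{j+1}} .\tag{7}$$
Indeed, $(C_{jl}-C_{j-1,l})/p_j=\mathbb I\{j\le l\}-e_l$, so the right side maps column $l$ of $C$ to the $l$th unit vector.

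Let $D$ be diagonal with entries $D_j=p_j^{-1}+p_{j+1}^{-1}$. Equation (7) says that $C^{-1}=D^{1/2}(\mathrm{Id}-B)D^{1/2}$. As $C$ is positive definite, $\rho<1$. Changing the signs of alternate coordinates turns $B$ into $-B$, so the smallest eigenvalue of $B$ is $-\rho$. Therefore
$$\frac{D^{-1}}{1+\rho}\preceq C\preceq\frac{D^{-1}}{1-\rho}.\tag{8}$$
By the Perron–Frobenius theorem, $B$ has a unit eigenvector $\phi$ for $\rho$ with positive entries. Put $v=D^{1/2}\phi$ and $\tilde v_j=(-1)^jv_j$. Then
$$v'Cv=\frac1{1-\rho},\qquad \tilde v'C\tilde v=\frac1{1+\rho}.\tag{9}$$

For a balanced rollout, $B_{j,j+1}=1/2$. Hence $\phi_j\propto\sin\{j\pi/(J+1)\}$ and $\rho=\cos\{\pi/(J+1)\}$.

To find $\lambda_\pm$ in the balanced case, note that $R^{-1}$ is similar to $C^{-1}\operatorname{diag}(q)$. Here $q_j=j(J+1-j)/(J+1)^2$, which vanishes at $j=0$ and $j=J+1$. By (7), this matrix maps $(j^n)_j$ to a polynomial of degree $n$ with leading coefficient $(n+1)(n+2)/(J+1)$. It is thus triangular in the basis $n=0,\ldots,J-1$, and these coefficients are its eigenvalues. This gives $\lambda_+=(J+1)/2$ and $\lambda_-=1/J$.

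### B.2 Two lemmas

For individual-level arrays $f=(f_{jk})$ and $g=(g_{jk})$, put $\langle f,g\rangle_j=E(W_j\overline{f_jg_j})$, where the bar is the weighted cell mean of the products. We extend $V$ to arrays by replacing $f$ with the vector $(W_j\bar f_j)_j$. Define
$$M_{jk}=\varpi_j\left\{\frac{Y_{jk}(1)-\bar Y_{\cdot j}(1)}{e_j}+\frac{Y_{jk}(0)-\bar Y_{\cdot j}(0)}{1-e_j}\right\}.$$
Write $M=r+x$, where in each period $x$ is the $\langle\cdot,\cdot\rangle_j$-projection of $M$ on the covariates. By (6),
$$V_{\rm UN}=V(r+x),\qquad V_{\rm IV}=V(r),\qquad \langle r,x\rangle_j=0\ \text{ for all } j.$$
For $\kappa\ge1$, put $\theta=(\kappa-1)/(\kappa+1)$, so that $K(\kappa)=1/(1-\theta^2)$.

**Lemma 1.** *Let $\|f\|^2=\sum_jc_j\langle f,f\rangle_j$ for constants $c_j>0$. If $\|f\|^2\le V(f)\le\kappa\|f\|^2$ on the span of $r$ and $x$, then $V_{\rm IV}\le K(\kappa)V_{\rm UN}$.*

*Proof.* The claim is immediate if $V(r)=0$ or $V(x)=0$. Otherwise rescale $r$ and $x$ to $r^*$ and $x^*$ with $V(r^*)=V(x^*)=1$, and let $a=V(r^*,x^*)$. Orthogonality gives $\|r^*+x^*\|=\|r^*-x^*\|$. Hence $2+2|a|\le\kappa(2-2|a|)$, or $|a|\le\theta$, which is Wielandt's inequality. It follows that
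$$V(r+x)\ge V(r)-2\theta\sqrt{V(r)V(x)}+V(x)\ge(1-\theta^2)V(r).\qquad∎$$

For $J\ge2$, the same argument and (8) bound by $\rho$ the correlation between any combination of the odd-period treatment indicators and any combination of the even-period ones. By (9) and $v'C\tilde v=0$, the coefficients $v-\tilde v$ and $v+\tilde v$ attain this bound. This justifies the description of $\rho$ in Section 1.

**Lemma 2.** *Let $U$ and $U^*$ be bounded arrays with weighted mean zero in each period. Suppose that $\langle U,U\rangle_j=\langle U^*,U^*\rangle_j>0$ and $\langle U,U^*\rangle_j=0$ for all $j$. Suppose also that $V(U,U^*)=0$ and $V(U)=\kappa V(U^*)>0$. Put $r^0=U+U^*$ and $x^0=U-U^*$, and define*
$$X_{jk}=\frac{q_j}{\varpi_j}x^0_{jk},\qquad Y_{jk}(0)=Y_{jk}(1)=\frac{q_j}{\varpi_j}(r^0_{jk}-\theta x^0_{jk}).$$
*Then all four ANCOVA estimators have variance $K(\kappa)V_{\rm UN}>0$.*

*Proof.* We have $\langle r^0,x^0\rangle_j=0$ and $\langle x^0,x^0\rangle_j>0$. Thus $s_j(z)=-\theta S_j$ for all $(j,z)$, and every slope in (6) equals $-\theta$. Each ANCOVA variance is therefore $V(r^0)$. Also,
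$$V(x^0)=V(r^0),\qquad V(r^0,x^0)=\theta V(r^0).\tag{10}$$
Since $M=r^0-\theta x^0$, we obtain $V_{\rm UN}=(1-\theta^2)V(r^0)$. ∎

### B.3 Proof of Theorem 2(a) and Theorem 1(a, b)

Choose $a_j>0$ with $a_j\le W_j\le\omega a_j$. Because the covariates are constant within cells, replacing each outcome by its cell mean changes none of the estimators. We may therefore take all arrays to be constant within cells. By (8), the hypothesis of Lemma 1 holds with
$$c_j=\frac{a_j}{(1+\rho)D_j},\qquad \kappa=\omega\,\frac{1+\rho}{1-\rho}.$$

For attainment, let $\xi$ and $\zeta$ be independent uniform signs. In every period, set $W=2\omega/(1+\omega)$ if $\xi=\zeta$, and $W=2/(1+\omega)$ otherwise. Take
$$U_j=\frac{v_j(\xi+\zeta)}{2\sqrt W},\qquad U_j^*=\frac{\tilde v_j(\xi-\zeta)}{2\sqrt W}.$$
These arrays are centered, have disjoint supports, and satisfy $\langle U,U\rangle_j=\langle U^*,U^*\rangle_j=v_j^2/2$. By (9), $V(U)/V(U^*)=\kappa$. Lemma 2 now completes the proof of Theorem 2(a).

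When $\omega=1$, we have $\theta=\rho$ and $K(\kappa)=H$. In that case,
$$(x_j^0,r_j^0)=v_j(\xi,\zeta)\ \text{ for odd }j,\qquad (x_j^0,r_j^0)=v_j(\zeta,\xi)\ \text{ for even }j.\tag{11}$$
The covariate is thus two-valued, which proves Theorem 1(a, b). ∎

### B.4 Proof of Theorem 1(c)

Let $X_j=\xi$ for all $j$, and choose $l$ with $e_l\ne1/2$. Set $Y_l(1)=e_l\xi$ and $Y_l(0)=-(1-e_l)\xi$, and set all other potential outcomes to zero. Then add $\eta\zeta$ to every potential outcome, where $\eta>0$. This gives $m_j=\eta\varpi_j\zeta/q_j$, and the limiting slopes do not depend on $\eta$.

By (6), the ANCOVA I slope is $\varpi_l(2e_l-1)\ne0$, and the period-$l$ ANCOVA II slope is $2e_l-1\neq0$. For ANCOVA III, $\gamma(1)>0>\gamma(0)$. Hence $\gamma(1)/e_j+\gamma(0)/(1-e_j)$ is strictly decreasing in $j$ and vanishes in at most one period. In all three cases, $V(h)>0$. Finally, $V(m-h)=V(m)+V(h)$ by independence, and $V(m)\to0$ as $\eta\to0$. ∎

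### B.5 Proof of Theorem 2(b)

Let $f$ lie in the span of $r$ and $x$. Then $f_{jk}$ is a fixed function, for each $j$, of one individual's record. Let $\mu_j$ and $\sigma_j^2$ be its conditional mean and variance given $\Theta$, and let $N_j$ be the cell size. Assumption 4 gives
$$V(f)=V\{(W_j\mu_j)_j\}+\sum_jq_jE(W_j^2\sigma_j^2/N_j),\qquad \langle f,f\rangle_j=E\{W_j(\mu_j^2+\sigma_j^2)\}.$$
Since $\lambda_-\operatorname{diag}(q)\preceq C\preceq\lambda_+\operatorname{diag}(q)$, the value $V(f)$ lies between the two quantities
$$\sum_jq_jE\{W_j^2(\lambda_\pm\mu_j^2+\sigma_j^2/N_j)\}.$$

For the cell-average effect, $W_j=1$, and we take $c_j=q_j/N$. For the other two estimands, $W_j=N_j/E(N_j)$, and we take $c_j=q_j/E(N_j)$. In both cases, the inequalities $N_j\lambda_-\ge1$, $N_j\le N$ and $\lambda_+\ge1$ give
$$\|f\|^2\le V(f)\le N\lambda_+\|f\|^2.$$
Lemma 1 yields the upper bound.

For attainment, let every cell have size $N$, so that the three estimands coincide. Let $u$ be the positive unit eigenvector of $R$ for $\lambda_+$. With independent uniform signs $\xi$ and $\zeta_{jk}$, take $\Theta=\xi$ and
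$$U_{jk}=q_j^{-1/2}u_j\xi,\qquad U^*_{jk}=q_j^{-1/2}u_j\zeta_{jk}.$$
Then $V(U)=\lambda_+$ and $V(U^*)=1/N$. The other hypotheses of Lemma 2 follow from independence of the signs. ∎

### B.6 Proof of Proposition 2

Write $m=r+x$ at the cell level, and let $n=r-x$. Then $E(n_j^2)=E(m_j^2)$. Because $C_{jl}E(m_jm_l)\ge0$ for all $j,l$,
$$V(n)\le\lambda_+\sum_jq_jE(m_j^2)\le\lambda_+V(m).$$
The upper bound follows from $r=(m+n)/2$ and the triangle inequality for $\sqrt V$.

For the lower bound, take independent uniform signs $\xi,\zeta_1,\ldots,\zeta_J$. Let $X_j=\zeta_j+\xi$ and $Y_j(0)=Y_j(1)=q_j^{1/2}u_j\zeta_j/\varpi_j$. Then $m_j=q_j^{-1/2}u_j\zeta_j$ and $r_j=q_j^{-1/2}u_j(\zeta_j-\xi)/2$. Hence $V(m)=1$ and $V(r)=(1+\lambda_+)/4$. ∎

## Appendix C. Proofs of Theorems 3 and 4 and Proposition 3

### C.1 Proof of Theorem 3

For a stacked vector $c$, put $\mathcal Xc=(X_j'c_j)_j$. For a random $J$-vector $f$, put $\beta(f)=\{E(X_jf_j)\}_j$. Then
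$$\beta(\mathcal Xc)=c,\qquad \beta(C^{-1}\mathcal Xc)=Gc,\qquad V(\mathcal Xc)=c'Fc,\qquad V(C^{-1}\mathcal Xc,f)=c'\beta(f).\tag{12}$$
In particular, $F$ and $G$ are positive definite.

By (7), the $j$th entry of $C^{-1}(Z_i-e)$ is $\mathbb I\{A_i=j\}/p_j-\mathbb I\{A_i=j+1\}/p_{j+1}$. Hence
$$c'\hat\delta=\frac1I\sum_i(Z_i-e)'C^{-1}\mathcal X_ic .$$
Since $\hat\delta=O_p(I^{-1/2})$ and $\hat b\to b=\beta(m)$, the argument of Appendix A gives (2) for $\hat\tau^{(t)}$, with
$$h=(1-t)y+tx,\qquad x=\mathcal Xb,\qquad y=C^{-1}\mathcal XG^{-1}b .$$

*(a)* By (12), $\beta(y)=\beta(x)=\beta(m)$. Hence $y$ is $V$-orthogonal to both $m-y$ and $x-y$. Also $V(y)=b'G^{-1}b$, so $V(m-y)=V(m)-b'G^{-1}b$. ANCOVA IV strictly helps in period $j$ exactly when $b_j\ne0$.

*(b)* We have $H_\Gamma=\max_{b\ne0}b'Fb/b'G^{-1}b$. Therefore
$$0\le V(x-y)=V(x)-V(y)\le(H_\Gamma-1)V(y),\tag{13}$$
with equality on the right for a maximizing $b$. In particular, $H_\Gamma\ge1$. Since $m-h=(m-y)-t(x-y)$, the triangle and Cauchy–Schwarz inequalities give
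$$\sqrt{V_t}\le\sqrt{V(m-y)}+t\sqrt{(H_\Gamma-1)V(y)}\le\sqrt{\{1+t^2(H_\Gamma-1)\}V(m)} .$$

To show attainment, note that any bounded centered vector $m$ is realized by $Y_j(0)=Y_j(1)=q_jm_j/\varpi_j$. Put $d=t^2(H_\Gamma-1)$. If $d=0$, outcomes independent of the covariates give the ratio $1$. If $d>0$, construct $x$ and $y$ from a maximizing $b$ scaled so that $V(y)=1$, and take
$$m=y-(t/d)(x-y).$$
Then $\beta(m)=b$, $V(m)=1+1/d$ and $V_t=d(1+1/d)^2$. The ratio is $1+d$. Taking $t=1$ and applying Theorem 1 gives $H_\Gamma\le H$.

By (13), $H_\Gamma=1$ if and only if $x=y$ for every $b$. By (12), this holds if and only if $C\mathcal Xb$ lies in the range of $\mathcal X$ for every $b$. For $b$ supported on block $l$, the condition says that $C_{jl}X_l'b_l$ lies in the span of $X_j$ for all $j$. As $C_{jl}>0$, it is equivalent to equality of all the spans.

*(c)* Under (4), $m-x$ is $V$-orthogonal to every vector that is linear in the covariates. Thus $V_{\rm UN}-V_{\rm IV}=V(x)=b'Fb$, and
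$$V_{\rm UN}-V_t=V(x)-(1-t)^2V(x-y).$$
By (13), $V(x-y)\le(1-1/H_\Gamma)V(x)$. ∎

### C.2 Proof of Theorem 4

Put $s=\sqrt{1-g}$ and $t=(1-s/\rho)_+$. Since $1-1/H_\Gamma\le\rho^2$, Theorem 3(c) shows that $\hat\tau^{(t)}$ retains the fraction $1-(1-t)^2\rho^2\ge g$. By Theorem 3(b), its inflation is at most $1+t^2(H-1)$, which equals the right side of (5).

For the lower bound, consider any rule that retains $g$. If the outcomes are independent of the covariates, then $V(m-h)=V(m)+V(h)\ge V(m)$. This settles the case $s\ge\rho$.

Suppose that $s<\rho$. Take $x^0$ and $r^0$ from (11), rescaled so that $V(x^0)=V(r^0)=1$. By (10), $V(x^0,r^0)=\rho$. Let $r^1$ be a copy of $r^0$ that is independent of $(\xi,\zeta)$. Let $X_j=\xi$ for odd $j$ and $X_j=\zeta$ for even $j$. For $\alpha>\rho$, define two populations by
$$P_0:\ m=x^0-\alpha r^0,\qquad P_1:\ m=x^0-\alpha r^1,$$
with the same constant cell sizes and weights, and with $Y_{jk}(0)=Y_{jk}(1)=q_jm_j/\varpi_j$.

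For each $j$, both $r_j^0$ and $r_j^1$ are independent of $X_j$, and they have the same law. The two populations therefore have the same covariate law and the same single-period laws. The rule must use the same function $h$ in both.

Population $P_1$ satisfies (4). In it, $V_{\rm UN}-V_{\rm IV}=1$ and $V_{\rm UN}-V(m-h)=1-V(x^0-h)$. Retaining $g$ thus forces $V(x^0-h)\le s^2$. This quantity involves only the covariates, so it has the same value under $P_0$. The triangle inequality then gives, under $P_0$,
$$\frac{V(m-h)}{V(m)}\ge\frac{(\alpha-s)^2}{(\alpha-\rho)^2+1-\rho^2}.$$
At $\alpha=\rho+(1-\rho^2)/(\rho-s)$, the right side equals $1+(\rho-s)^2/(1-\rho^2)$. ∎

### C.3 Proof of Proposition 3

For $z\in\{0,1\}$,
$$\frac{(z-e_j)\epsilon_{ij}(z)}{q_j}=(z-e_j)\left\{\frac{\epsilon_{ij}(1)}{e_j}+\frac{\epsilon_{ij}(0)}{1-e_j}\right\}+\epsilon_{ij}(1)-\epsilon_{ij}(0).$$
By boundedness and consistency of the fitted coefficients,
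$$\hat\psi_i=(Z_i-e)'(m_i-h_i)+\Delta_i+o_p(1)$$
uniformly in $i$. Each sequence is a simple random sample of clusters. Hence $\hat V$ converges in probability to $E[\{(Z-e)'(m-h)+\Delta\}^2]$, where $Z$ is independent of the cluster record. The cross term vanishes because $E(Z)=e$. ∎

## References

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika*, 62, 121–128.

Chang, H. (2023). Design-based estimation theory for complex experiments. arXiv:2311.06891.

Chen, X. and Li, F. (2025a). Model-assisted analysis of covariance estimators for stepped wedge cluster randomized experiments. *Scandinavian Journal of Statistics*. arXiv:2306.11267.

Chen, X. and Li, F. (2025b). Model-assisted inference for dynamic causal effects in staggered rollout cluster randomized experiments. arXiv:2502.10939.

Forsythe, G. E. and Straus, E. G. (1955). On best conditioned matrices. *Proceedings of the American Mathematical Society*, 6, 340–345.

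Freedman, D. A. (2008). On regression adjustments to experimental data. *Advances in Applied Mathematics*, 40, 180–193.

Gao, M. and Ding, P. (2023). Causal inference in network experiments: regression-based analysis and design-based properties. arXiv:2309.07476.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Annals of Mathematical Statistics*, 22, 558–566.

Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *Journal of the American Statistical Association*, 112, 1759–1769.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. *Annals of Applied Statistics*, 7, 295–318.

Lyu, L. and Wang, B. (2026). Improving precision in stepped-wedge designs with machine learning and quadratic inference functions. arXiv:2602.10348.

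Middleton, J. A. (2018). A unified theory of regression adjustment for design-based inference. arXiv:1803.06011.

Pepe, M. S. and Anderson, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. *Communications in Statistics – Simulation and Computation*, 23, 939–951.

Roth, J. and Sant'Anna, P. H. C. (2023). Efficient estimation for staggered rollout designs. *Journal of Political Economy Microeconomics*, 1, 669–709.

Su, F. and Ding, P. (2021). Model-assisted analyses of cluster-randomized experiments. *Journal of the Royal Statistical Society, Series B*, 83, 994–1015.

Tian, P., Liu, J., Shi, L. and Ding, P. (2026). Causal inference in two-sided randomization designs: factorial regression, two-way clustering, and covariate adjustment. arXiv:2609.22761.
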